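# A Short Proof of the Mean-Square Stabilizability Conditions for LTI and Stochastic Systems in Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the mean-square stabilization of a multi-input linear time-invariant (LTI) plant over parallel channels with finite random impulse responses, independent across channels and sending instants. Li, Lu, and Su obtained necessary and sufficient conditions for minimum-phase plants with input delays and for plants with one nonminimum-phase (NMP) zero per input. We derive both results, in both their Riccati and eigenvalue forms, by one short argument. Nominal stability imposes a single vector equation on each column of the closed loop, and the best column is the least-norm solution of that equation. The argument applies to any left-invertible minimum-phase system preceded by a strictly proper diagonal inner factor, provided that neither this factor nor the mean channel vanishes at an unstable pole. The underlying mean-square small-gain theorem is also proved directly.

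## I. Introduction

Packet loss and random delay in networked control systems are commonly modeled as stochastic multiplicative uncertainties. For white uncertainties, a mean-square small-gain theorem was given in [2] for a single loop and in [3] for several loops. In [4], such criteria were derived from recursions for the signal variances. The connection with fading channels was made in [5]. In [6], stabilizability of minimum-phase (MP) plants with input delays was reduced to a generalized eigenvalue problem, and NMP zeros attached to individual inputs were studied in [7].

Random delays give the uncertainty a memory. Single-input problems of this kind were treated in [8], [9]. In [1], Li, Lu, and Su obtained the multi-input stability criterion (their Theorem 1) and exact stabilizability conditions (their Theorems 2 and 3). To our knowledge, theirs is the only proof of these conditions.

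For each diagonal scaling, that proof computes a new inner-outer factorization, splits a Laurent series, and evaluates a projection onto $\mathcal H_2^\perp$. NMP zeros need a second decomposition and a further matrix identity. The eigenvalue form is referred to [6], and the stability criterion uses spectral-density and quasi-stationarity results from [8], [10].

The present work removes these steps. Its contributions are the following.

1. Theorems 2 and 3 of [1] are proved together, from one interpolation constraint and one least-squares problem. The Riccati solution turns out to be the inverse of a Gramian.
2. Theorem 1 of [1] is proved from an exact variance recursion, with no stationarity argument.
3. In the absence of unstable cancellations (Assumptions 2 and 3), the same proof covers several delays and zeros per input, an extension mentioned without proof in [1]. It also allows tall plants, NMP mean channels, and poles or zeros on the unit circle.

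The formulas are due to [1], and to [6] for white noise and MP plants. From those papers we also keep the use of diagonal scaling to separate the columns. Expressing internal stability by interpolation conditions, and evaluating a function at a matrix argument to state them, are classical ideas; see [11]. So is the Gramian formula for minimum-energy control [12], and minimum-energy control appears in stabilization over noisy channels in [13]. Our variance recursion adapts that of [4] to channels with memory. What we add is the combination of these tools into a short proof.

Section II sets up the model, and Section III gives the results. Section IV works out an example, and Section V concludes.

We write $A^*$ for the conjugate transpose, $\rho(A)$ for the spectral radius, $e_i$ for the $i$th unit vector, $\mathbf 1$ for the all-ones vector, and $\mathbf E$ for expectation. Inequalities between vectors are entrywise. Transfer functions are rational. They and their realizations have real coefficients, although the proofs are the same for complex ones. $\mathcal{RH}_\infty$ consists of the proper functions with no poles in $|z|\ge1$, and $\|\cdot\|_2$ is the $\mathcal H_2$ norm.

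Let $\mathbb O=\{z:1<|z|\le\infty\}$. We call a transfer matrix *MP* if it is proper and has a left inverse with no poles in $\mathbb O$. A square matrix in $\mathcal{RH}_\infty$ is *inner* if it is unitary on the unit circle.

## II. System Modeling and Problem Formulation

The loop under study starts at rest at time $0$ and is given by
$$y=P(v-u_d),\qquad u=Ky,\qquad u_d=\Delta u .$$
Here $P$ is a strictly proper plant with $m$ inputs, $K$ is a proper controller, and $v$ is an exogenous noise. The system $\Delta$ consists of $m$ parallel channels,
$$u_{di}(k)=\sum_{l=0}^{\bar\chi_i}h_{i,l}(k-l)\,u_i(k-l).\tag{1}$$
Thus $h_i(n)=(h_{i,0}(n),\dots,h_{i,\bar\chi_i}(n))$ is the random impulse response met by the sample $u_i(n)$.

**Assumption 1.** The vectors $h_i(n)$, $1\le i\le m$, $n\ge0$, are mutually independent. Their means and covariances are finite and do not depend on $n$. The process $v$ is independent of this family.

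The random-delay channel of [1] is the case $h_{i,l}(n)=\alpha_{i,l}\,\delta(\chi_{i,n}-l)$, where $\chi_{i,n}$ is the delay of $u_i(n)$ and $\alpha_{i,l}$ is a receiver weight.

Split each impulse response into its mean and its fluctuation:
$$H_i(z)=\sum_l \mathbf E h_{i,l}(n)\,z^{-l},\qquad \Omega_{i,n}(z)=\sum_l h_{i,l}(n)z^{-l}-H_i(z).\tag{2}$$
On the unit circle, $\mathbf E|\Omega_{i,n}|^2$ is a nonnegative trigonometric polynomial, the energy spectral density of [1]. By the Fejér–Riesz theorem,
$$\mathbf E|\Omega_{i,n}(z)|^2=|\Phi_i(z)|^2,\qquad |z|=1,\tag{3}$$
for a polynomial $\Phi_i$ in $z^{-1}$ that is either zero or MP. Put $H=\operatorname{diag}\{H_i\}$ and $\Phi=\operatorname{diag}\{\Phi_i\}$.

**Assumption 2.** No $H_i$ vanishes identically, or at a pole of $P$ in $|z|\ge1$.

This holds in [1], where $H$ and $\Phi$ are taken to be invertible in $\mathcal{RH}_\infty$. For a single input, a condition of this weaker kind is used in [9].

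With $d=u_d-Hu$, the loop becomes
$$u=Ge,\qquad e=v-d,\qquad G=K(I+PHK)^{-1}P.\tag{4}$$
Let $\mathcal K$ be the set of proper controllers that internally stabilize $PH$.

**Definition 1.** The loop is *mean-square internally stable* if $K\in\mathcal K$ and, for every zero-mean white $v$ with bounded variance, the variances of $e(k)$ and $u(k)$ are bounded in $k$. It is *mean-square stabilizable* if some $K$ makes it so.

We use the standard description of $\mathcal K$ [12]. There are factorizations $PH=NM^{-1}=\tilde M^{-1}\tilde N$ with
$$\begin{bmatrix}\tilde V&\tilde U\\-\tilde N&\tilde M\end{bmatrix}=\begin{bmatrix}M&-U\\N&V\end{bmatrix}^{-1},\tag{5}$$
where all eight blocks lie in $\mathcal{RH}_\infty$. The members of $\mathcal K$ are exactly the controllers $K=(U+MQ)(V-NQ)^{-1}$ with $Q\in\mathcal{RH}_\infty$. Substitution gives
$$G=(U+MQ)\tilde MP,\qquad I-GH=M(\tilde V-Q\tilde N).\tag{6}$$
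By Assumption 2, $\tilde MP=\tilde NH^{-1}$ is analytic at the poles of $P$ in $|z|\ge1$. Hence $G$ is stable and strictly proper.

## III. Mean-Square Internal Stability and Stabilizability

Following [1], we call $W_i=\Phi_i/H_i$ the *coefficient of frequency variation* of channel $i$.

### A. Mean-square internal stability

For $K\in\mathcal K$, let $T=GH$ and define the nonnegative matrix $J=J(Q)$ by
$$J_{ij}=\|G_{ij}\Phi_j\|_2^2=\|T_{ij}W_j\|_2^2.\tag{7}$$

**Theorem 1** (cf. [1, Theorem 1]). *Let Assumptions 1 and 2 hold, and let $K\in\mathcal K$. Mean-square internal stability is then equivalent to $\rho(J)<1$.*

*Proof.* The proof is given in Appendix A. ∎

### B. Mean-square stabilizability

By Theorem 1, the loop is mean-square stabilizable exactly when
$$\rho_{\min}:=\inf_{Q\in\mathcal{RH}_\infty}\rho(J(Q))<1.\tag{8}$$
Our task is to compute $\rho_{\min}$. Throughout, $\Gamma=\operatorname{diag}\{\gamma_1^{-1},\dots,\gamma_m^{-1}\}$ ranges over the positive diagonal matrices. The first lemma is standard [14].

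**Lemma 1.** *Every nonnegative $m\times m$ matrix $J$ satisfies*
$$\rho(J)=\inf_\Gamma\max_i\ \gamma_i\sum_j\gamma_j^{-1}J_{ji}.\tag{9}$$

*Proof.* The maximum is the induced $1$-norm of $\Gamma J\Gamma^{-1}$, so it is at least $\rho(J)$. Given $\mu>\rho(J)$, the positive row vector $g=\mathbf 1^T\sum_{k\ge0}(J/\mu)^k$ satisfies $gJ\le\mu g$. With $\gamma_i=1/g_i$, the maximum is at most $\mu$. ∎

Write $M=M_{in}M_{out}$, with $M_{in}$ inner and $M_{out}\in\mathcal{RH}_\infty$ MP. Let $(A_{in},B_{in},C_{in},D_{in})$ be a minimal realization of $M_{in}$. Since $N(\infty)=0$, (5) shows that $M(\infty)$, and hence $D_{in}$, is invertible. We obtain the minimal realization
$$M_{in}^{-1}=D_{in}^{-1}-C(zI-A)^{-1}B,\tag{10}$$
where
$$A=A_{in}-B_{in}D_{in}^{-1}C_{in},\qquad B=B_{in}D_{in}^{-1},\qquad C=D_{in}^{-1}C_{in}.$$
The matrix $A$ is the $\hat A$ of [1]. Its eigenvalues lie in $|z|>1$ because $M_{in}$ is inner. They are poles of $P$, because $M_{in}^{-1}=M_{out}(\tilde V+\tilde UPH)$.

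Let $b_i=Be_i$. The Lyapunov equation
$$X_i=AX_iA^*-b_ib_i^*\tag{11}$$
has the unique solution $X_i=\sum_{k\ge1}A^{-k}b_ib_i^*(A^*)^{-k}$. As $(A,B)$ is controllable, the Gramian
$$S=\sum_{j=1}^m\gamma_jX_j=\sum_{k\ge1}A^{-k}B\Gamma^{-1}B^*(A^*)^{-k}\tag{12}$$
is positive definite.

For an $m$-vector $f=\sum_{k\ge0}f_kz^{-k}$ in $\mathcal{RH}_\infty$, define
$$\Lambda f=\sum_{k\ge0}A^{-k-1}Bf_k.\tag{13}$$
This map evaluates $f$ at the unstable poles. For example, if $A$ is a scalar $\lambda$, then $\Lambda f=\lambda^{-1}Bf(\lambda)$.

**Lemma 2.** *The map $\Lambda$ has the following properties.*

*(a) $\Lambda(\phi f)=\phi(A)\Lambda f$ for every scalar $\phi\in\mathcal{RH}_\infty$.*

*(b) $\Lambda f=0$ if and only if $M_{in}^{-1}f\in\mathcal{RH}_\infty$.*

*(c) For every vector $\beta$, the minimum of $\|\Gamma^{1/2}f\|_2^2$ over $f\in\mathcal{RH}_\infty$ with $\Lambda f=\beta$ is attained and equals $\beta^*S^{-1}\beta$.*

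*Proof.* The three short calculations are in Appendix B. ∎

We now specify the plants. Both classes treated in [1] are of the following form, as we check after Theorem 2.

**Assumption 3.** $P=P_0\Theta$, where $P_0$ is MP and $\Theta=\operatorname{diag}\{\theta_1,\dots,\theta_m\}$ is inner with $\Theta(\infty)=0$. No $\theta_i$ vanishes at a pole of $P_0$.

Then $P$ and $P_0$ have the same poles in $|z|\ge1$, and $\Theta H$ is invertible at each of them. Therefore $\tilde N_0:=\tilde MP_0=\tilde N(\Theta H)^{-1}$ lies in $\mathcal{RH}_\infty$. Also, $\theta_i(A)$ and $H_i(A)$ are invertible, so we may set
$$\beta_i=A^{-1}\theta_i(A)^{-1}W_i(A)\,b_i.\tag{14}$$

By (6), $G\Phi=Y(Q)\Theta$, where
$$Y(Q)=(U+MQ)\tilde N_0\Phi.\tag{15}$$
Since $|\theta_i|=1$ on the unit circle, $J_{ji}(Q)=\|Y_{ji}(Q)\|_2^2$. The next lemma describes the matrices $Y(Q)$ that controllers can produce.

**Lemma 3.** *Under Assumptions 1–3, every $Y=Y(Q)$ with $Q\in\mathcal{RH}_\infty$ satisfies*
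$$\Lambda(Ye_i)=\beta_i,\qquad i=1,\dots,m.\tag{16}$$
*Conversely, suppose that $Y\in\mathcal{RH}_\infty$ satisfies (16), and that $Ye_i=0$ whenever $\Phi_i=0$. Then $Y$ is an $\mathcal H_2$ limit of matrices $Y(Q)$ with $Q\in\mathcal{RH}_\infty$.*

*Proof.* Let $f=(U+MQ)\tilde N_0e_i$. By (6),
$$e_i-\theta_iH_if=M(\tilde V-Q\tilde N)e_i.$$
By Lemma 2(b), $\Lambda$ annihilates the right side. Lemma 2(a) then gives $\theta_i(A)H_i(A)\Lambda f=\Lambda e_i=A^{-1}b_i$. Since $Y(Q)e_i=\Phi_if$, (16) follows.

For the converse, let $P_0^\dagger$ be a left inverse of $P_0$ with no poles in $\mathbb O$, and put $L=P_0^\dagger V+\Theta HU$. From (5) and $N=P_0\Theta HM$,
$$L\tilde M=P_0^\dagger(I-N\tilde U)+\Theta HM\tilde U=P_0^\dagger,$$
so $L\tilde N_0=I$. Let $\Phi^\dagger$ be obtained by inverting the nonzero entries of $\Phi$. With $Y_0=U\tilde N_0\Phi$, the value of (15) at $Q=0$, define
$$Q_\star=M^{-1}(Y-Y_0)\Phi^\dagger L .$$
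Then $MQ_\star\tilde N_0\Phi=Y-Y_0$. Both $Y$ and $Y_0$ satisfy (16), so $M_{in}^{-1}(Y-Y_0)\in\mathcal{RH}_\infty$ by Lemma 2(b). Hence $Q_\star$ has no poles in $\mathbb O$. If it has none on the unit circle either, then $Q_\star\in\mathcal{RH}_\infty$ and $Y=Y(Q_\star)$.

Otherwise, let $a_1,\dots,a_\nu$ be its poles on the circle, with multiplicity. For $r>1$, put $w_r=\prod_l(z-a_l)/(rz-a_l)$. Then $w_rQ_\star\in\mathcal{RH}_\infty$ and
$$Y(w_rQ_\star)=Y_0+w_r(Y-Y_0).$$
On the circle we have $|rz-a_l|^2=(r-1)^2+r|z-a_l|^2$, so $|w_r|\le1$. Also $w_r\to1$ almost everywhere as $r\downarrow1$. By dominated convergence, $Y(w_rQ_\star)\to Y$ in $\mathcal H_2$. ∎

**Theorem 2.** *Let Assumptions 1–3 hold. For each $\Gamma$, the Riccati equation*
$$\begin{aligned}X={}&A_{in}^*XA_{in}+C_{in}^*\Gamma C_{in}-(A_{in}^*XB_{in}+C_{in}^*\Gamma D_{in})\\&\times(D_{in}^*\Gamma D_{in}+B_{in}^*XB_{in})^{-1}(B_{in}^*XA_{in}+D_{in}^*\Gamma C_{in})\end{aligned}\tag{17}$$
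*has exactly one positive definite solution, namely $X=S^{-1}$. With this $X$, with $X_j$ from (11), and with $\beta_i$ from (14),*
$$\rho_{\min}=\inf_\Gamma\big\{\mu:\ \beta_i^*X\beta_i\le\mu\,e_i^*\Gamma e_i,\ \ i=1,\dots,m\big\}\tag{18}$$
*and*
$$\rho_{\min}=\inf_{\gamma_1,\dots,\gamma_m>0}\Big\{\mu>0:\ \sum_{j=1}^m\gamma_jX_j>\frac{\gamma_i}{\mu}\beta_i\beta_i^*,\ \ i=1,\dots,m\Big\}.\tag{19}$$
*A mean-square stabilizing controller exists if and only if $\rho_{\min}<1$.*

If $P$ has no pole in $|z|>1$, then $A$ is empty and both formulas are read as $\rho_{\min}=0$.

*Proof.* By Lemma 1 and an exchange of the two infima,
$$\rho_{\min}=\inf_\Gamma\ \inf_Q\ \max_i\ \gamma_i\|\Gamma^{1/2}Y(Q)e_i\|_2^2 .$$
Fix $\Gamma$. By (16) and Lemma 2(c), the $i$th term is at least $\gamma_i\beta_i^*S^{-1}\beta_i$. The matrix whose columns are the $m$ minimizers of Lemma 2(c) attains all these bounds at once. Its $i$th column is zero when $\Phi_i=0$, since then $\beta_i=0$. By Lemma 3, this matrix is a limit of matrices $Y(Q)$. Therefore
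$$\rho_{\min}=\inf_\Gamma\max_i\ \gamma_i\,\beta_i^*S^{-1}\beta_i.\tag{20}$$
For $\mu>0$, Schur complements show that $\gamma_i\beta_i^*S^{-1}\beta_i<\mu$ is equivalent to $S>(\gamma_i/\mu)\beta_i\beta_i^*$. This proves (19).

It remains to solve (17). For $X>0$, the quadratic form of its right side at a vector $x$ is
$$\min_w\ \big\{|X^{1/2}(A_{in}x+B_{in}w)|^2+|\Gamma^{1/2}(C_{in}x+D_{in}w)|^2\big\}.$$
Substitute $\eta=C_{in}x+D_{in}w$. By the matrix inversion lemma, the minimum equals
$$\min_\eta\ \big\{|X^{1/2}(Ax+B\eta)|^2+|\Gamma^{1/2}\eta|^2\big\}=x^*A^*(X^{-1}+B\Gamma^{-1}B^*)^{-1}Ax.$$
After inverting both sides, (17) is thus equivalent to
$$X^{-1}=A^{-1}(X^{-1}+B\Gamma^{-1}B^*)(A^*)^{-1}.$$
Since $\rho(A^{-1})<1$, the only solution is $X^{-1}=S$. Now (18) is a restatement of (20). ∎

**Remark 1.** The constraint (16) does not involve $\Gamma$, so one inner factor serves for every scaling. Delays, NMP zeros, and channel filters each multiply a column by a scalar function, so Lemma 2(a) handles all three. These two facts replace the separate projection calculations of [1].

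The two theorems of [1] now follow by choosing $\theta_i$.

*1) Minimum-phase plants with input delays.* In [1, Theorem 2], $H$ is MP and
$$\tilde N=\tilde N_{out}\operatorname{diag}\{z^{-\tau_1},\dots,z^{-\tau_m}\},\qquad\tau_i\ge1,$$
with $\tilde N_{out}$ invertible in $\mathcal{RH}_\infty$. Assumption 3 holds with $\theta_i=z^{-\tau_i}$ and $P_0=\tilde M^{-1}\tilde N_{out}H^{-1}$, whose inverse $H\tilde N_{out}^{-1}\tilde M$ is stable. Then
$$\beta_i=A^{\tau_i-1}W_i(A)B_{in}D_{in}^{-1}e_i,$$
and (18), (19) are the two formulas of that theorem.

*2) Nonminimum-phase plants.* In [1, Theorem 3],
$$P=P_1\operatorname{diag}\Big\{\frac{z-s_1}{z},\dots,\frac{z-s_m}{z}\Big\},\qquad|s_i|>1,$$
where $P_1$ is minimum phase of relative degree one, so that $zP_1$ is MP in our sense. No $s_i$ is a pole of $P_1$. This is implicit in [1], where $s_i$ is a zero of the $i$th column of $P$ and $A-s_iI$ is inverted. Assumption 3 holds with
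$$\theta_i=\frac{z-s_i}{z(1-s_i^*z)},\qquad P_0=zP_1\operatorname{diag}\{z^{-1}-s_i^*\}.$$
Then
$$\beta_i=(I-s_i^*A)(A-s_iI)^{-1}W_i(A)B_{in}D_{in}^{-1}e_i,\tag{21}$$
and (18), (19) are the two formulas of that theorem.

**Remark 2.** Several delays and zeros on one input are covered by taking $\theta_i$ to be a product of such factors. As in [1], each NMP zero must belong to an individual input. We make no claim for a nondiagonal $\Theta$.

## IV. Numerical Example

We take a plant from the family used in [1],
$$P=\frac1z\begin{bmatrix}\frac{z-3}{z-2}&-\frac{z-4}{z-2}\\[2pt]0&\frac{z-4}{z}\end{bmatrix}.$$
It belongs to case 2) with $s_1=3$ and $s_2=4$. Its pole at $z=2$ has a rank-one residue and appears in both columns. Hence $A=2$, the numbers $b_1,b_2$ are nonzero, and $X_i=|b_i|^2/3$.

Let channel 1 have unit receiver weights. It delivers a sample at once with probability $1/3$ and one step late otherwise, so
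$$H_1=\tfrac13(1+2z^{-1}),\qquad\Phi_1=\tfrac{\sqrt2}{3}(1-z^{-1}),\qquad W_1(2)^2=\tfrac18 .$$
Neither $H_1$ nor $\Phi_1$ is invertible in $\mathcal{RH}_\infty$, but Theorem 2 applies. Let channel 2 drop each sample with probability $p\in(0,1)$, so that $W_2^2=p/(1-p)$.

By (21), $|\beta_i|^2=c_i|b_i|^2$ with $c_1=25/8$ and $c_2=49p/(4(1-p))$. Put $t_i=\gamma_i|b_i|^2/\sum_j\gamma_j|b_j|^2$. Then (20) gives
$$\rho_{\min}=3\min_{t_1+t_2=1}\max\{c_1t_1,c_2t_2\}=3\Big(\frac8{25}+\frac{4(1-p)}{49p}\Big)^{-1}.$$
The loop is mean-square stabilizable exactly when $p<100/3383\approx0.0296$.

## V. Conclusion

We have reproved the stability criterion and the two exact stabilizability conditions of [1] by elementary means. When delays and NMP zeros act on individual inputs and cancel no unstable pole, nominal stability fixes the value of each closed-loop column at the unstable poles. Minimizing each column subject to that value gives (20), and the Riccati and eigenvalue conditions are two ways of writing this formula.

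## Appendix A: Proof of Theorem 1

Let $\xi_{ij}(t,n)$ be the coefficient of $z^{-t}$ in $G_{ij}\Omega_{j,n}$. It depends only on $h_j(n)$, has mean zero, and vanishes for $t\le0$. Its variance $\kappa_{ij}(t)$ does not depend on $n$. By Parseval's identity and (3),
$$\sum_{t\ge1}\kappa_{ij}(t)=\mathbf E\|G_{ij}\Omega_{j,n}\|_2^2=J_{ij}.$$
Group the terms of $Gd$ by the sample that caused them. Then (4) reads
$$u_i(k)=(Gv)_i(k)-\sum_{j=1}^m\sum_{n=0}^{k-1}\xi_{ij}(k-n,n)\,u_j(n).\tag{22}$$

By induction, $u(n)$ has finite variance and is a function of $v$ and the vectors $h_{j'}(n')$ with $n'<n$. So the zero-mean factor $\xi_{ij}(k-n,n)$ is jointly independent of $v$, of $u_j(n)$, and of every other summand of (22) whose time index is at most $n$. All terms on the right of (22) are therefore orthogonal. With $\sigma_i(k)=\mathbf E|u_i(k)|^2$ and $q_i(k)=\mathbf E|(Gv)_i(k)|^2$, we obtain
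$$\sigma(k)=q(k)+\sum_{t=1}^{k}\kappa(t)\,\sigma(k-t).\tag{23}$$

*Sufficiency.* Let $\rho(J)<1$. Since $G$ is stable and $v$ has bounded variance, $q(k)\le\bar q$ for some vector $\bar q$. Put $\bar\sigma=\sum_{n\ge0}J^n\bar q$. Induction in (23) gives $\sigma(k)\le\bar q+J\bar\sigma=\bar\sigma$. Each $d_i(k)$ is a sum of at most $\bar\chi_i+1$ products of two independent factors with bounded second moments. Hence $e=v-d$ also has bounded variance.

*Necessity.* Let $v$ be i.i.d. with zero mean and identity covariance. Then $q_i(k)\to\bar q_i:=\sum_j\|G_{ij}\|_2^2$. If the loop is stable, the entrywise lower limit $\underline\sigma$ of $\sigma(k)$ is finite. Fatou's lemma in (23) gives $\underline\sigma\ge\bar q+J\underline\sigma$. Iterating, $\sum_{n\ge0}J^n\bar q\le\underline\sigma$, so $J^n\bar q\to0$.

By (7), $J\mathbf 1\le c\,\bar q$ with $c=\max_j\max_{|z|=1}|\Phi_j(z)|^2$. Thus $J^n\mathbf 1\to0$. As $J$ is nonnegative, $J^n\to0$, and so $\rho(J)<1$. ∎

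## Appendix B: Proof of Lemma 2

(a) If $\phi=\sum_{l\ge0}\phi_lz^{-l}$, then
$$\Lambda(\phi f)=\sum_{l,k\ge0}\phi_lA^{-l}A^{-k-1}Bf_k=\phi(A)\Lambda f .$$

(b) On the unit circle, (10) expands as $M_{in}^{-1}=D_{in}^{-1}+\sum_{l\ge0}CA^{-l-1}Bz^l$. For $l\ge1$, the coefficient of $z^l$ in $M_{in}^{-1}f$ is therefore $CA^{-l}\Lambda f$. A rational function without poles on the circle lies in $\mathcal{RH}_\infty$ exactly when these coefficients all vanish. Since $(C,A)$ is observable, this happens exactly when $\Lambda f=0$.

(c) Let $f^\circ\in\mathcal{RH}_\infty$ have the coefficients $f_k^\circ=\Gamma^{-1}B^*(A^*)^{-k-1}S^{-1}\beta$. By (12), $\Lambda f^\circ=\beta$. Every $f$ with $\Lambda f=\beta$, including $f^\circ$, satisfies
$$\sum_{k\ge0}(f_k^\circ)^*\Gamma f_k=\beta^*S^{-1}\Lambda f=\beta^*S^{-1}\beta .$$
Hence $\|\Gamma^{1/2}f\|_2^2=\beta^*S^{-1}\beta+\|\Gamma^{1/2}(f-f^\circ)\|_2^2$. ∎
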